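# Dynamic Stochastic Synapses: Short Proofs for Burst Detection and for Pairs of Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synapse whose release probability depends on recent activity can tell a second spike from a first, whereas a fixed weight cannot. Maass and Zador made this precise in a model with stochastic release. They proved that one spiking neuron with dynamic synapses can detect a burst on any of $n$ input lines during a time window of length $T$, and that a neuron with static synapses cannot if its transmission delays differ by less than $(n-1)T$.

We give a simpler proof of this separation, in which two single spikes imitate a burst. For postsynaptic potentials that are multiples of a common nonnegative shape, the proof covers delays that differ by up to $2(n-1)T$. This bound is optimal if the shape may be chosen freely. We also derive both halves of Maass and Zador's characterization of the release probabilities for two spikes from a single monotone expression.

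## 1 Introduction

In a conventional neural network a synapse multiplies every signal by the same number. At a biological release site transmission is random, and its probability is raised by facilitation and lowered by depletion from one spike to the next [Dobrunz and Stevens, 1997]. It is natural to ask what a neuron can compute with such synapses that it cannot compute without them.

[Lisman, 1997] proposes that facilitating synapses let a neuron respond to bursts while ignoring isolated spikes. [Maass and Zador, 1999] introduce a five-parameter model of a release site and prove that static synapses cannot do the same, provided that the delays are not too widely spread (their Theorem 3.5). This is their main result on computational power. Their longest proof concerns a second result, which determines the pairs of release probabilities that a synapse can assign to two spikes (their Theorem 3.1). We are not aware of other proofs of either theorem.

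In this article we reprove both theorems in full. The original lower bound for static synapses first shows that all weights are positive and that the smallest weight is large relative to the threshold. It then makes two postsynaptic potentials coincide, relying on the fact that coincident potentials reach at least as high as staggered ones. We replace these steps by one explicit input and one termwise inequality. The pigeonhole argument for the delays is taken from Maass and Zador. Exchanging an input for one of larger weight is a standard device of threshold logic, where it appears as 2-monotonicity [Muroga, 1971].

For two spikes the gain is more modest. We keep Maass and Zador's idea of fixing the first release probability and applying the intermediate value theorem to the second. A power relation between two failure probabilities shows that this dependence is monotone, so that their separate argument for necessity can be dropped.

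Section 2 describes the model and section 3 states the results. The proofs of the two theorems just discussed are in the Appendix. They use nothing beyond the definitions.

## 2 The Model for Synapse and Neuron

We use the synapse model of [Maass and Zador, 1999]. A synapse $S$ has parameters $C_0 \ge 0$ and $V_0, \alpha, \tau_C, \tau_V > 0$. It receives spikes at times $t_1 < t_2 < \ldots$ and responds to each by a release or a failure. Given its earlier responses, it fails at time $t_i$ with probability

$$e^{-C(t_i)\cdot V(t_i)} , \tag{1}$$

where facilitation and depletion are described by

$$C(t) = C_0 + \sum_{t_j<t} \alpha\, e^{-(t-t_j)/\tau_C} , \qquad V(t) = \max\Big(0,\; V_0 - \sum_{\substack{t_j<t \\ \text{release at } t_j}} e^{-(t-t_j)/\tau_V}\Big) . \tag{2}$$

We write $p_S(t_i)$ for the unconditional probability of a release at $t_i$.

A spiking neuron $v$ receives input from neurons $a_1, \ldots, a_n$ through one synapse each. The $i$-th synapse has a weight $w_i \in \mathbf{R}$ and a transmission delay $d_i \ge 0$. A spike that $a_i$ fires at time $s$ *arrives* at time $s + d_i$. If it is transmitted, it adds the postsynaptic potential

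$$w_i \cdot \varepsilon(t - s - d_i) \tag{3}$$

to the membrane potential $P(t)$ of $v$, whose resting value is $0$. The shape $\varepsilon : \mathbf{R} \to [0,\infty)$ is common to all synapses. It vanishes for negative arguments, is not identically zero, and is otherwise arbitrary.[^1]

A *static* synapse transmits every spike. A *dynamic* synapse transmits the spikes that cause a release. The neuron fires if $P(t)$ reaches a threshold $\theta > 0$ at some time. We only ask whether $v$ fires at all, so its reset and refractory behavior play no role.

[^1]: Maass and Zador describe a static synapse by its amplitude and its delay, and (3) spells this out. Some such convention is needed, since unrelated shapes could conceal arbitrary extra delays. If one prefers individual nonnegative shapes and measures each delay to the peak, their argument still gives the bound $(n-1)T$: every peak must be at least $\theta/2$, and two peaks can be aligned. Our larger bound is claimed for a common shape.

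## 3 Results

### 3.1 Release Probabilities for Two Spikes

Consider two spikes, and compare the failure probabilities for the second spike after a failure and after a release at the first. Facilitation is the same in both cases, while a release reduces $V$ to some fraction $r$ of $V_0$. By (1), the two failure probabilities therefore have the form $x$ and $x^r$. This observation yields the following result.

**Theorem 3.1** *Fix spike times $t_1 < t_2$, positive values of $\alpha, \tau_C, \tau_V$, and numbers $p_1, p_2 \in (0,1)$. Values of $C_0$ and $V_0$ with $p_S(t_1) = p_1$ and $p_S(t_2) = p_2$ exist if and only if*

$$p_2 > p_1 (1-p_1) .$$

*When they exist, they are unique.*

Appendix A.1 contains the proof.

The condition involves neither the spike times nor $\alpha, \tau_C, \tau_V$. Hence a pair that violates it is out of reach for every synapse and every train of two spikes. Theorem 3.1 thus contains both parts of Theorem 3.1 of [Maass and Zador, 1999], and adds uniqueness.

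### 3.2 Detecting a Burst

Let $n \ge 2$ and $T > 0$, and suppose that $a_1, \ldots, a_n$ fire only during the window $[0,T]$. An input contains a *burst* if some $a_i$ fires at least twice. The neuron $v$ *solves the burst detection task* if it fires for exactly those inputs that contain a burst.

**Theorem 3.2**

*(a) Let $\delta \in (0,1)$. For arbitrary $\alpha, \tau_C, \tau_V, \varepsilon, \theta$ and arbitrary delays, one can choose $C_0$, $V_0$ and the weights of $n$ dynamic synapses so that $v$ never fires in the absence of a burst, and fires with probability at least $1-\delta$ for every input that contains one.*

*(b) If the synapses of $v$ are static, with potentials of the form (3) and delays that differ by at most $2(n-1)T$, then $v$ does not solve the burst detection task, whatever its weights and threshold.*

Appendix A.2 contains the proof.

Theorem 3.5 of [Maass and Zador, 1999] assumes that the delays differ by less than $(n-1)T$, so it follows from Theorem 3.2.[^2]

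The proof of (b) finds two neurons whose single spikes can arrive exactly $T$ apart. The neuron $v$ then receives the same timing pattern as from a burst at the weaker of the two synapses, with amplitudes that are at least as large.

[^2]: If the endpoints of the window are excluded, apply (b) to a slightly shorter closed window. This covers all delays that differ by less than $2(n-1)T$.

### 3.3 How Far Apart May the Delays Be?

The short proof of Theorem 3.2(b) loses nothing in the bound on the delays.

**Theorem 3.3** *For every $D > 2(n-1)T$ there are a continuous shape $\varepsilon$ and delays in $[0,D]$ for which a neuron with static synapses solves the burst detection task.*

**Proof:** Write $D/(n-1) = 2T + 2\gamma$ with $\gamma > 0$, and set $d_i = (i-1)(2T+2\gamma)$, $w_i = 1$ and $\theta = 2$. Choose a continuous $\varepsilon$ with values in $[0,1]$ that equals $1$ on $[\gamma, \gamma+T]$ and vanishes outside $(0, T+2\gamma)$.

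The potentials caused by $a_i$ vanish outside $(d_i,\, d_i + 2T + 2\gamma)$, and these $n$ intervals are disjoint. Hence $P(t) \le 1$ for all $t$ if there is no burst. On the other hand, every spike of $a_i$ contributes $1$ to $P(d_i + \gamma + T)$, so a burst makes $v$ fire. ∎

## 4 Discussion

The separation between dynamic and static synapses comes down to one comparison. A dynamic synapse with $C_0 = 0$ discards its first spike, and so reacts to the origin of two spikes. A neuron with static synapses sees only arrival times and amplitudes, and unless its delays are widely spread, two different senders can match a burst in both respects.

The proof of Theorem 3.2(b) does not in fact need linear summation. It applies to every deterministic neuron with the following three properties:

- Whether it fires depends only on the arrival times and weights of the incoming spikes.
- A common shift of all arrival times does not change whether it fires.
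- Raising the weight of an incoming spike never prevents it from firing.

In particular, coincident spikes need not be more effective than staggered ones, as they must be for the original argument.

Theorem 3.1 shows that two release probabilities in $(0,1)$ determine $C_0$ and $V_0$ once the interspike interval and the other three parameters are known. We have not revisited the results of Maass and Zador on release patterns for three spikes.

## A Appendix

### A.1 Proof of Theorem 3.1

The requirement $p_S(t_1) = p_1$ says that $e^{-C_0 V_0} = 1-p_1$. It leaves $V_0 \in (0,\infty)$ free and determines $C_0 > 0$. Put $A = \alpha\, e^{-(t_2-t_1)/\tau_C}$ and $B = e^{-(t_2-t_1)/\tau_V}$. By (1) and (2),

$$1 - p_S(t_2) = (1-p_1)\, x + p_1\, x^{r} , \qquad \text{where } x = (1-p_1)\,e^{-A V_0} \text{ and } r = \max(0,\, 1 - B/V_0) . \tag{4}$$

As $V_0$ runs through $(0,\infty)$, the base $x$ falls strictly from $1-p_1$ to $0$. The exponent $r$ is at first $0$ and then rises towards $1$. Hence (4) falls continuously and strictly from $(1-p_1)^2 + p_1 = 1 - p_1(1-p_1)$ to $0$. So $p_S(t_2)$ takes every value in the open interval $\big(p_1(1-p_1),\, 1\big)$ exactly once, and takes no other value. ∎

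### A.2 Proof of Theorem 3.2

**(a)** We use the facilitation mechanism of [Lisman, 1997] and [Maass and Zador, 1999] in its extreme form. Make the weights so large that a single release causes $v$ to fire, and set

$$C_0 = 0 , \qquad V_0 = \alpha^{-1} e^{T/\tau_C} \ln(1/\delta) .$$

At every synapse the first spike fails with certainty. A second spike then fails with probability at most $\exp(-\alpha\, e^{-T/\tau_C}\, V_0) = \delta$.[^3]

**(b)** The $n-1$ gaps between the sorted delays add up to at most $2(n-1)T$. After renumbering we therefore have $h := (d_2-d_1)/2 \in [0,T]$.

Consider the input in which $a_1$ fires once at time $h$, $a_2$ fires once at time $T-h$, and all other neurons are silent. It contains no burst. Its two spikes arrive at times $m$ and $m+T$, where $m = (d_1+d_2)/2$. If $w_k$ is the smaller of $w_1$ and $w_2$, then for all $t$

$$P(t) \;=\; w_1\, \varepsilon(t-m) + w_2\, \varepsilon(t-m-T) \;\ge\; w_k\, \varepsilon(t-m) + w_k\, \varepsilon(t-m-T) . \tag{5}$$

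Up to a shift in time, the right hand side is the membrane potential produced when $a_k$ alone fires, at times $0$ and $T$. If $v$ fires for that burst, then by (5) it also fires for our input, which contains none. ∎

[^3]: The model allows $C_0 = 0$. If a positive value is wanted, take $C_0 = \delta/(nV_0)$. The bound on missing a burst remains valid, and a false alarm has probability at most $n\, C_0 V_0 = \delta$.

## References

[Dobrunz and Stevens, 1997] Dobrunz, L. and Stevens, C. (1997). Heterogeneity of release probability, facilitation and depletion at central synapses. *Neuron*, 18:995–1008.

[Lisman, 1997] Lisman, J. (1997). Bursts as a unit of neural information: making unreliable synapses reliable. *Trends in Neurosciences*, 20:38–43.

[Maass and Zador, 1999] Maass, W. and Zador, A. M. (1999). Dynamic stochastic synapses as computational units. *Neural Computation*, 11(4):903–917. Extended abstract in *Advances in Neural Information Processing Systems*, vol. 10, 194–200. Theorem numbers refer to the preprint of the full version.

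[Muroga, 1971] Muroga, S. (1971). *Threshold Logic and Its Applications.* Wiley-Interscience, New York.
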